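# Top-k Accuracy Inverts the Data Generating Process Above a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Reizinger et al. (2025) show that, for a cluster-centric data generating process on the sphere, a classifier that reproduces all class probabilities recovers the latents up to a linear map. We determine how far this hypothesis can be weakened when the probabilities are discarded and only the top-1, …, top-$k$ accuracies are optimal. For $K$ random cluster vectors in dimension $d\ge3$, the answer changes at
$$k=K^{1/(2d^2-3d+2)}.$$
Above this exponent, every optimal classifier recovers the latents up to a linear map, a rescaling of each embedding, and a vanishing error. Below it, we construct optimal classifiers whose representations converge to a prescribed nonlinear map. We also find the optimal error exponent for the cluster vectors. Finally, we show that the orthogonal identifiability claimed for unit-norm heads needs $d(d+3)/2$ classes rather than $2d$.

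## 1 Introduction

Linear probes recover many latent factors from trained classifiers, and identifiability theory offers an explanation. Reizinger et al. (2025) study a data generating process (DGP) that draws latents from von Mises–Fisher (vMF) distributions around cluster vectors. They prove that every global minimizer of the cross-entropy is linear in the latents.

Their proof equates the model's log-odds with the true ones, even between classes that are very unlikely at the given input. In practice, classifiers are judged by whether the label is among their first few guesses. We ask how many of these guesses must be optimal before the DGP is inverted. Our **contributions** are:

- We prove that ranking the top $K^\alpha$ classes correctly identifies the latents whenever $\alpha>1/(2d^2-3d+2)$ (Thm. 1).
- We construct classifiers showing that neither this exponent nor the resulting rate for the cluster vectors can be improved (Thm. 2).
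- We give a counterexample to case C3 of the main theorem of Reizinger et al., together with the correct number of classes (Prop. 3).

## 2 Background

**Identifiability from probabilities.** Linear identifiability of softmax models is usually derived from equality of conditional distributions (Hyvärinen & Morioka, 2016; Roeder et al., 2021; Reizinger et al., 2025; Zhou & Klindt, 2026). Nielsen et al. (2025) show that closeness in KL divergence cannot replace equality, while closeness of all logits can (Nielsen et al., 2026). These guarantees use the values of the logits. Ours uses only the order of a vanishing fraction of them.

**Geometry from comparisons.** Ordinal embedding reconstructs points from comparisons of distances, either global (Kleindessner & von Luxburg, 2014) or local (Terada & von Luxburg, 2014; Arias-Castro, 2017). The closest setting to ours is unfolding, where the query points are also unknown. Arias-Castro et al. (2023) prove large-sample uniqueness results for it.

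The error bounds known to us in this literature are no smaller than the spacing of the sample. In our argument, a local bound of that size would require $k\gg\sqrt K$. Reaching the true threshold takes a much finer bound, and we are not aware of an earlier matching construction.

Our first, coarse estimate adapts the standard-sequence argument of conjoint measurement (Luce & Tukey, 1964). We sharpen it by a blow-up argument of the kind used in regularity theory. The passage from local to global is in the spirit of geometric rigidity (Friesecke et al., 2002).

## 3 Theory

**Motivation.** A cross-entropy minimizer ranks all classes correctly, but many other classifiers do too. This leads to the question:

> *How much of the ranking does a classifier need in order to invert the DGP?*

**Results overview.** §3.1 defines the DGP and the objective. §3.2 gives the guarantee and §3.3 the matching lower bound. §3.4 returns to cross-entropy with unit-norm heads. All proofs are in the appendices.

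### 3.1 Setup

**The cluster-centric DGP.** We use the supervised DGP of Reizinger et al., with random cluster vectors as in their simulations. Write $\mathbb S=\mathbb S^{d-1}$.

**Assumptions 1.**

1. The dimension $d\ge3$ is fixed. The cluster vectors $v_1,\dots,v_K$ are the first $K$ terms of an i.i.d. uniform sequence on $\mathbb S$.
2. The class $c$ is uniform, and $p(z\mid c)\propto e^{\kappa\langle v_c,z\rangle}$ with $\kappa>0$.
3. The observation is $g(z)$, where $g:\mathbb S\to\mathbb R^D$ is continuous and injective.

**The objective.** A classifier consists of a continuous encoder $f:\mathbb R^D\to\mathbb R^d$ and a head with rows $w_c\in\mathbb R^d$. With $h=f\circ g$, define
$$\mathcal L_k=\mathbb E_{(z,c)}\min\Big\{k,\ \#\{c'\ne c:\langle w_{c'},h(z)\rangle\ge\langle w_c,h(z)\rangle\}\Big\}.$$
This is the sum of the top-1, …, top-$k$ error rates. The true model minimizes all of them at once. Hence a classifier minimizes $\mathcal L_k$ exactly when, for almost every $z$, it puts the $k$ most probable classes first and in the right order.

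Only the order of the posterior matters. Thms. 1 and 2 therefore also hold under symmetric label noise, and when the exponential is replaced by any positive, strictly increasing function.

Throughout, $k=\lceil K^\alpha\rceil$ with $0<\alpha<1$, and
$$\alpha_*=\frac1{2d^2-3d+2},\qquad \varepsilon=\Big(\frac K{k^{2d^2-3d+2}}\Big)^{1/(d-1)}.$$
*Eventually* means almost surely, for all sufficiently large $K$.

### 3.2 Main result: short rankings identify latents and cluster vectors

**Theorem 1 (Identifiability above the threshold).** *Let $\alpha>\alpha_*$ and $\gamma>0$. Eventually, every global minimizer of $\mathcal L_k$ admits an invertible matrix $M$ and a vector $w_0$ with the following properties.*

1. *For every class, $|M^{-1}(w_c-w_0)-v_c|\le\varepsilon K^\gamma$.*
2. *For one of the matrices $A=\pm M^{-\top}$ and almost every $z$, the embedding $h(z)$ is a positive multiple of $A\tilde z$, where*
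$$|\tilde z-z|\le\varepsilon K^\gamma+(k/K)^{1/(d-1)}.$$

*If the $w_c$ are unit-normalized, one can take $M$ orthogonal and $w_0=0$.*

The positive multiple is unavoidable, since rankings ignore the length of $h(z)$.

**Intuition.** The top $k$ classes fill a cap of radius $r\approx(k/K)^{1/(d-1)}$. Ties between $d-1$ pairs of these classes locate a latent, and one more pair may be nearly tied there. Each class belongs to about $k^{2d-1}$ such sets of $d$ pairs. The rankings therefore hold it in place to relative precision $k^{-(2d-1)}$.

A suitably chosen nonlinear deformation looks affine on the cap up to relative error $r$. It is detected when $r\gg k^{-(2d-1)}$, which is the condition $\alpha>\alpha_*$.

### 3.3 The threshold cannot be lowered

Write $z=(\omega\sin\theta,\cos\theta)$ with $\omega\in\mathbb S^{d-2}$. Let $\psi$ be any smooth increasing diffeomorphism of $[0,\pi]$ that is the identity near both endpoints, and set
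$$H_\psi(z)=\big(\omega\sin\psi(\theta),\ \cos\psi(\theta)\big).$$
For example, $H_\psi$ can squeeze almost all of the sphere into two small caps.

**Theorem 2 (Lower bounds).**

1. *Let $\alpha<\alpha_*$ and fix $\psi$. Eventually there is a global minimizer of $\mathcal L_k$ with unit-normalized embeddings, and these minimizers satisfy $\sup_z|h(z)-H_\psi(z)|\to0$. If $\psi$ is the identity near $\pi/2$ but not everywhere, they are not of the form in Thm. 1(2) with vanishing error, even for affine $A$.*
2. *Let $\alpha>\alpha_*$ and $\gamma>0$. Eventually there is a global minimizer with $\max_c|Lw_c-v_c|\ge\varepsilon K^{-\gamma}$ for every affine map $L$.*

A minimizer of $\mathcal L_k$ also minimizes $\mathcal L_j$ for $j\le k$, so part 1 covers every fixed $k$.

**Intuition.** We bend the head along a convex surface of revolution with normal field $H_\psi$. This preserves all comparisons except those governed by the closest near-ties. Below the threshold, these near-ties link the classes only into groups of small diameter. We move each group by a single affine map, which preserves its near-ties exactly.

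### 3.4 How many classes unit-norm heads need

Thm. 1 obtains orthogonality from unit-norm heads as $K\to\infty$. Case C3 of Reizinger et al. (2025, Thm. 1) asserts it for cross-entropy under a diversity assumption that holds almost surely once $K\ge2d$. That count is too small.

**Proposition 3.** *Consider cross-entropy minimizers with unit-normalized $w_c$ and unnormalized embeddings, for cluster vectors that affinely span $\mathbb R^d$.*

1. *If $K<d(d+3)/2$, there are minimizers $h(z)=Az$ for which $A$ has arbitrarily large condition number.*
2. *If $K\ge d(d+3)/2$, then almost surely every minimizer is a scaled orthogonal map.*

The original proof rotates the cluster vectors and then applies the diversity assumption, which is not invariant under rotations. The linear identifiability in that theorem is unaffected.

## 4 Discussion

**Limitations.** The results concern population minimizers whose width equals the latent dimension. Thms. 1 and 2 are asymptotic in $K$, and compactness arguments leave their constants inexplicit. The heads in Thm. 2 are unnormalized, as in the supervised theorem of Reizinger et al. For unit-norm heads we prove only that $\alpha>\alpha_*$ suffices.

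**Implications for Deep Learning.** Linear structure does not require calibrated probabilities, a vMF conditional, or a particular loss. However, when classes are numerous, optimal top-1 through top-5 accuracy does not certify it.

**Conclusion.** The hypothesis of cross-entropy optimality can be weakened to a correct ranking of the top $K^\alpha$ classes for every $\alpha>\alpha_*$, and for no $\alpha<\alpha_*$.

**Future Work.** The critical case $\alpha=\alpha_*$ remains open, as do wider encoders and rankings that contain errors.

## A Local coordinates

Constants $C$ do not depend on $K$, and $o(1)$ terms are uniform over base points and classifiers. Put $n=d-1$ and $r=c_0(k/K)^{1/n}$, with $c_0$ chosen below. For a base point $p\in\mathbb S$, let
$$D_p=r(I-pp^\top)+r^2pp^\top.$$
In an orthonormal basis ending in $p$, a nearby point $v\in\mathbb S$ has coordinates
$$D_p^{-1}(v-p)=y_r(x):=\Big(x,\ \frac{\sqrt{1-r^2|x|^2}-1}{r^2}\Big),\qquad x\in\mathbb R^n.$$
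As $r\to0$, the map $y_r$ converges to $y_0(x)=(x,-|x|^2/2)$, with all derivatives on bounded sets.

Write $x_c$ and $y_c=y_r(x_c)$ for the coordinates of class $c$. The latent $z\propto(r\zeta,1)$ orders the classes by $\langle y_c,\hat\zeta\rangle$, where $\hat\zeta=(\zeta,1)$. In the limit, this is the order of distance from $\zeta$. We use three facts.

**(F1)** For each fixed $t>0$, eventually every cap of radius $tr$ contains $\Theta((tc_0)^nk)$ cluster vectors. This follows from Chernoff's bound, a union bound over a fine net, and Borel–Cantelli. In particular, the $x_c$ become dense in every fixed ball. Choose $c_0$ so that caps of radius $100r$ contain fewer than $k$ vectors. Choose $C_1$ so that caps of radius $C_1r$ contain at least $k$.

**(F2)** If $|p-q|=O(r)$, then $\|D_p^{-1}D_q\|=O(1)$.

**(F3)** Suppose $u$ orders the points $y_c+o(1)$ with $|x_c|\le1/4$ as $(0,1)$ does. Then $u$ is a positive multiple of $(o(1),1)$. Indeed, by (F1), any limit $u_\infty$ of $u/|u|$ makes $\langle y_0(x),u_\infty\rangle$ a nonincreasing function of $|x|$.

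## B Proof of Theorem 1

Set $\delta=k^{-(2d-1)+\gamma}$ and $\epsilon=\delta/r$. We may assume that $\gamma$ is small enough for $\epsilon\to0$. Note that $\epsilon=o(\varepsilon K^\gamma)$.

In Steps 1–4, the base point ranges over a deterministic $r/4$-net of size polynomial in $K$. By (F1), a minimizer correctly orders all classes with $|x_c|\le30$, for almost every $|\zeta|\le30$. These steps use only those classes. Their goal is to bound
$$\eta=\inf_{L\text{ affine}}\ \max_{|x_c|\le1}|Lw_c-y_c|.$$

### Step 1: Ties can be reproduced

**Lemma 1.** *Suppose $j$ pairs $(a,b)$ are tied at a point $\zeta$ with $|\zeta|<30$, and their differences $x_a-x_b$ are linearly independent. Then the differences $w_a-w_b$ are linearly independent. Moreover, some $u$ orthogonal to all of them reproduces every strict comparison at $\zeta$.*

*Proof.* Correctly ranked points near $\zeta$ break the $j$ ties in all $2^j$ ways and preserve the strict comparisons. Under $u\mapsto(\langle w_a-w_b,u\rangle)_{(a,b)}$, their embeddings meet every open orthant of $\mathbb R^j$. These images span $\mathbb R^j$, and their convex hull contains $0$. Take the corresponding convex combination of embeddings. ∎

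### Step 2: A coarse local fit

**Lemma 2.** *We have $\eta=o(1)$.*

*Proof.* Fix orthogonal vectors $\zeta,\zeta'$ of length $10$. The line through them is the intersection of the bisectors of $n-1$ pairs of points near their midpoint. Replace these points by nearby classes. Move $\zeta,\zeta'$ by $o(1)$ so that the pairs are exactly tied at both. Lemma 1, applied at $\zeta$, at $\zeta'$ and at their midpoint, gives vectors $u,u',u''$ in one two-dimensional subspace.

Put $s_c=\langle y_c,\hat\zeta\rangle$ and $t_c=\langle y_c,\hat\zeta'\rangle$. The distances of a point from $\zeta$ and $\zeta'$ can be prescribed independently in $[8,12]$. So the points $(s_c,t_c)$ meet every open square of side $\theta=o(1)$ in a fixed rectangle $I\times I'$. The $s$-values of the unit ball lie in a compact part of the interior of $I$.

The differences $(s_a-s_b,t_a-t_b)$ realize the signs $(+,+)$ and $(+,-)$, the latter with sums of both signs. Hence $u,u'$ are independent and $u''$ is a strictly positive combination of them. Rescale so that $u''=u+u'$, and define
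$$F(s)=\max_{s_c\le s}\langle w_c,u\rangle,\qquad G(t)=\max_{t_c\le t}\langle w_c,u'\rangle.$$
For $s,t$ away from the endpoints and small $\rho$, choose classes with
$$(s_a,t_a)\in(s+\rho,\,t)+(0,\theta)^2,\qquad (s_b,t_b)\in(s-\theta,\,t+\rho+3\theta)+(0,\theta)^2.$$
Then $s_a+t_a<s_b+t_b$. Comparing $a$ and $b$ with $u''$ gives
$$F(s+\rho)-F(s)\le G(t+\rho+4\theta)-G(t).$$
The same holds with $F$ and $G$ exchanged. Thus every increment of $F$ over length $\rho$ is at most every increment over length $\rho+8\theta$.

Take $\rho=\sqrt\theta$, and let $S>0$ be the supremum of the former increments. The increment over an interval of length $l$ lies between $(l/(\rho+8\theta)-1)S$ and $(l/\rho+1)S$. So an affine function of $\langle w_c,u\rangle$ equals $s_c+o(1)$ on the unit ball. Repeating this for $d$ affinely independent choices of $\zeta$ proves the lemma. ∎

### Step 3: Classes are joined by short chains of near-ties

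A *frame* $T$ consists of $n$ pairs of points $t_i^\pm\in\mathbb R^n$ with independent differences. Let $\zeta(T)$ be the point at which all its pairs are tied, and put
$$\Gamma(x,x',T)=\langle y_r(x')-y_r(x),\hat\zeta(T)\rangle.$$
Fix an integer $\ell>\max(1,1/\gamma)$. A *chain* consists of classes at $x^0,\dots,x^\ell$ and frames of classes $T^1,\dots,T^\ell$ such that each of its $\ell$ *links* satisfies
$$0<\Gamma(x^{j-1},x^j,T^j)<\delta.\tag{1}$$

A *template* centered at $\zeta$, where $|\zeta|<1$, is an idealized chain with the following properties:

- The points $x^0,\dots,x^\ell$ lie on one sphere about $\zeta$.
- The endpoints lie in the closed unit ball and the other points in the open unit ball.
- All coordinates of every step $x^j-x^{j-1}$ are nonzero.
- Every frame is $t_i^\pm=\zeta\pm\frac12(1-|\zeta|)e_i$.

**Lemma 3.** *Almost surely, for every template and every $\rho>0$ there is $\rho'>0$ such that the following holds for all large $K$ and all base points. Any two distinct classes within $\rho'$ of $x^0$ and $x^\ell$, respectively, are joined by a chain within $\rho$ of the template.*

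*Proof.* For $r=0$, the function $\Gamma$ vanishes on each link of the template. Its gradients in $x$, $x'$ and $t_i^\pm$ are $x-\zeta$, $\zeta-x'$ and $\frac12(x'-x)_ie_i$, all nonzero.

Choose small rational balls around the frame points, and then much smaller ones around the $x^j$, so that $\Gamma$ takes both signs as the frame varies. Within these balls, uniformly for small $r$:

- With all but one of its points fixed, (1) holds on a set of volume at most $C\delta$.
- With $x^{j-1},x^j$ fixed, (1) holds on a set of frames of volume at least $\delta/C$.

There are countably many such systems of balls, so it suffices to treat one.

Condition on the two end classes. The chain has $N=(2d-1)\ell-1$ remaining positions. Divide the other classes evenly among $\lceil\log^2K\rceil$ independent trials, and within each trial among the $N$ positions. Each position then has of order $m=k/\log^2K$ candidates per unit volume. For large $K$ we have $\delta\ge m^{-N/\ell}$. The number $X$ of chains in one trial satisfies $\mathbb EX\ge m^N\delta^\ell/C$.

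To bound $\mathbb EX^2$, fix a chain and count the chains that agree with it exactly on a set $J$ of positions. Call the other positions free. Choose a link $j_*$ with a free frame position if there is one, and otherwise put $j_*=\ell$.

Each link owns its $2d-2$ frame positions. In addition, link $j$ owns $x^j$ if $j<j_*$, and owns $x^{j-1}$ if $j>j_*$. Reveal the free positions link by link, moving inward from both ends and finishing with $j_*$. Every link that owns a free position contributes a factor $C\delta$. If $q$ links own none, the expected count is at most $Cm^{N-|J|}\delta^{\ell-q}$.

We claim that $|J|\ge qN/\ell$. If $j_*$ has a free frame position, then $|J|\ge(2d-1)q$. Otherwise exactly $\ell-q$ positions are free, so $|J|=N-(\ell-q)\ge qN/\ell$.

The expected count is therefore at most $Cm^N\delta^\ell$. Summing over $J$ gives $\mathbb EX^2\le C(\mathbb EX)^2$, so each trial succeeds with probability at least $1/C$. All trials fail with probability at most $e^{-\log^2K/C}$. A union bound over base points and end classes, followed by Borel–Cantelli, completes the proof. ∎

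### Step 4: The sharp local fit

**Lemma 4.** *Almost surely, $\eta=O(\delta)$.*

*Proof.* Suppose that $\eta/\delta\to\infty$ along a sequence of values of $K$, base points and minimizers. Choose $L$ with error at most $2\eta$. By Lemma 2 and (F1), $L$ is invertible. We may thus assume that $w_c=y_c+\eta\xi_c$, with $|\xi_c|\le2$ on the unit ball.

**Linearizing one link.** Consider a link from class $a$ to class $b$ with frame $T$, close to a template centered at $\zeta$. Write $\xi_i^\pm$ for the values of $\xi$ at the frame classes.

Lemma 1 gives a vector $u$ that ties the frame. It is a multiple of $(\zeta(T)+\eta\chi,1)$, where
$$\langle t_i^+-t_i^-,\chi\rangle=-\langle\xi_i^+-\xi_i^-,\hat\zeta(T)\rangle+O(\eta).\tag{2}$$
In particular, $|\chi|$ is bounded in terms of $\zeta$ alone. The multiple is positive because $u$ reproduces comparisons whose gaps have constant size. Since $u$ ranks $b$ above $a$ and $\delta/\eta\to0$, (1) gives
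$$\langle\xi_a-\xi_b,\hat\zeta(T)\rangle\le\langle x_b-x_a,\chi\rangle+o(1).\tag{3}$$

**The errors have a continuous limit.** Suppose $x_a$ and $x_b$ tend to the same point $x$ of the closed unit ball. For $\zeta$ in the open ball and outside $\mathbb Rx$, there are templates from $x$ to $x$ with arbitrarily short steps. Sum (3) along the chains of Lemma 3, and let the steps and $\rho$ shrink. This gives $\limsup\langle\xi_a-\xi_b,\hat\zeta\rangle\le0$.

Exchanging $a$ and $b$, and using $d$ affinely independent centers, we get $\xi_a-\xi_b\to0$. By the Arzelà–Ascoli argument, along a subsequence $\xi_c=\bar\xi(x_c)+o(1)$ uniformly, with $\bar\xi$ continuous.

**An equation for the limit.** By (2), as $K\to\infty$ and then $\rho\to0$, the vectors $\chi$ of all links tend to a vector $\chi(\zeta)$ that depends only on the center. Any two distinct points of the open ball at equal distance from $\zeta$ are the endpoints of a template. Summing (3) in both directions shows that
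$$\langle\bar\xi(x),\hat\zeta\rangle+\langle x,\chi(\zeta)\rangle\quad\text{depends on }x\text{ only through }|x-\zeta|.\tag{4}$$

**Solving the equation.** For distinct $i,j\le n$, apply $(x_i-\zeta_i)\partial_j-(x_j-\zeta_j)\partial_i$ to $\langle\bar\xi,\hat\zeta\rangle$ in the sense of distributions. By (4), the result is affine in $x$. It is also a polynomial in $\zeta$, so each of its coefficients is affine in $x$.

The coefficients of $\zeta_i^2$ and $\zeta_i\zeta_j$ show that $\partial_j\bar\xi_i$ and $\partial_i\bar\xi_i-\partial_j\bar\xi_j$ are affine. Hence all third derivatives of $\bar\xi_1,\dots,\bar\xi_n$ vanish. The coefficient of $\zeta_i$ is $(x_i\partial_j-x_j\partial_i)\bar\xi_i-\partial_j\bar\xi_d$, so $\bar\xi_d$ is a polynomial of degree at most three.

The function in (4) is thus a radial polynomial of degree at most three. It lies in the span of $1$ and $|x-\zeta|^2$. Varying $\zeta$ gives $\bar\xi(x)=B(y_0(x))$ for an affine map $B$. But then $w\mapsto w-\eta B(w)$ has error $o(\eta)$, contradicting the definition of $\eta$. ∎

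### Step 5: Gluing the local fits

By Lemma 4 and (F2), every $p\in\mathbb S$ inherits from its nearest net point an invertible matrix $M_p$ with
$$w_c=M_pD_p\big(y_c+O(\delta)\big)+\text{const}\qquad\text{for }|v_c-p|\le r/2.\tag{5}$$
If $|p-q|\le r/4$, the two caps share classes whose local coordinates form a well-conditioned affine basis. Therefore
$$M_qD_p=M_pD_p\big(I+O(\delta)\big).\tag{6}$$
In particular, $\det M_p$ has constant sign.

**One global matrix.** Define $M$ by $Me_j=M_{e_{j+1}}e_j$, with indices modulo $d$. Fix $u\ne0$ and put
$$u_p=M_p^\top u,\qquad\bar u=M^\top u,\qquad\Lambda=\sup_p|D_pu_p|/r>0.$$
By (6), for $|p-q|\le r/4$ the part of $u_q-u_p$ orthogonal to $p$ is $O(\delta\Lambda)$.

For arbitrary $p,q$, a unit vector $e\perp p,q$ is orthogonal to a whole great circle through them. Summing over $O(1/r)$ steps along it gives
$$\langle u_q-u_p,e\rangle=O(\epsilon\Lambda).$$
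It follows that $\langle u_{e_i}-\bar u,e_j\rangle=O(\epsilon\Lambda)$ for $j\ne i$. Hence $\langle u_q-\bar u,e\rangle=O(\epsilon\Lambda)$ whenever $|e|\le1$ and $e$ is orthogonal to $q$ and to some $e_i$.

Since $d\ge3$, this covers all vectors $q_je_l-q_le_j$. So there are scalars $\lambda_q$ with
$$u_q=\bar u+\lambda_qq+O(\epsilon\Lambda).$$
Take $p$ at distance $r/4$ from $q$ and project $u_q-u_p$ onto $p^\perp$. This gives $r|\lambda_q|=O(\epsilon\Lambda)$, and hence $|D_q(u_q-\bar u)|\le C\epsilon r\Lambda$.

Consequently $\Lambda\le|\bar u|+C\epsilon\Lambda$, so $\Lambda\le2|\bar u|$. Since $u$ was arbitrary, $M$ is invertible. Replacing $w_c$ by $M^{-1}w_c$ and $h$ by $M^\top h$, we obtain
$$\|(M_q-I)D_q\|\le C\epsilon r\qquad\text{for all }q.\tag{7}$$

**Cluster vectors.** By (5) and (7), $w_c-v_c$ varies by $O(\epsilon r)$ within a cap. Any two classes are connected through $O(1/r)$ overlapping caps. This proves part 1.

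**Latents.** Let $z$ be correctly ranked. By (5) and (F3), $M_z^\top h(z)$ is a positive multiple of a unit vector $z'=z+o(r)$. By (7), $M_ze=e+O(\epsilon)$ for unit vectors $e\perp z'$.

The cross product of the images of an oriented orthonormal basis of $z'^\perp$ equals $(\det M_z)M_z^{-\top}z'$. This vector is therefore $z'+O(\epsilon)$. Since the sign of $\det M_z$ is constant, part 2 follows.

**Unit-norm heads.** In the original coordinates, the polynomial $Q(v)=|Mv+w_0|^2-1$ vanishes within $O(\epsilon)$ of every $v_c$. By density, $Q=\lambda(|v|^2-1)$ up to coefficients of size $O(\epsilon|\lambda|)$. Comparing coefficients gives $M^\top M=I+O(\epsilon)$ and $w_0=O(\epsilon)$. Replace $M$ by the nearest orthogonal matrix and $w_0$ by $0$. ∎

## C Proof of Theorem 2

### Step 1: Deformations that look affine on small caps

For $0<\tau\le1$, a *$\tau$-warp* is a smooth map $\Phi:\mathbb S\to\mathbb R^d$ together with matrices $M_p$. The matrices are bounded, have bounded inverses, and are Lipschitz in $p$. With
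$$E_p(v)=M_p^{-1}(\Phi(v)-\Phi(p))-(v-p),$$
we require, for a constant $c_1>0$,
$$|E_p(v)|\le C\tau|v-p|^2,\qquad|\langle E_p(v),p\rangle|\le C\tau|v-p|^3,\tag{8}$$
$$\langle\Phi(v)-\Phi(p),M_p^{-\top}p\rangle\le-c_1|v-p|^2.\tag{9}$$

**A 1-warp for each $\psi$.** Let $\Phi=(R(\theta)\omega,Y(\theta))$, where $R>0$ on $(0,\pi)$ and
$$R'=s\cos\psi,\qquad Y'=-s\sin\psi,\qquad s=\frac{R\sin\psi}{\psi'\sin^2\theta}.$$
The equation for $R$ is linear, so a positive solution exists. Near each pole, $\Phi$ is a dilation followed by a translation. Thus $\Phi$ is a smooth immersion with normal field $H=H_\psi$, and
$$\langle d\Phi,dH\rangle=s\psi'\,d\theta^2+R\sin\psi\,|d\omega|^2.$$
This is $\lambda=s\psi'>0$ times the round metric.

Let $M_p$ equal $d\Phi$ on $p^\perp$ and send $p$ to $\lambda H(p)$. Then $M_p^{-\top}p=H(p)/\lambda$, and Taylor expansion gives (8).

The critical points of $\langle\Phi(\cdot),H(p)\rangle$ satisfy $H(v)=\pm H(p)$, and the minus sign gives a minimum. So $p$ is the unique maximum, and it is nondegenerate. Compactness gives (9).

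**A $\tau$-warp for small $\tau$.** Let $\Phi(v)=v/(1-\tau\langle v,e_1\rangle)$, with $M_p$ its derivative as a map of $\mathbb R^d$. Then
$$M_p^{-1}(\Phi(v)-\Phi(p))=\frac{1-\tau\langle p,e_1\rangle}{1-\tau\langle v,e_1\rangle}\,(v-p).$$
This gives (8) and (9) uniformly for $\tau\le1/2$.

### Step 2: The closest near-ties do not percolate

Fix $\gamma>0$, and now set $\delta=k^{-(2d-1)-2\gamma}$. Choose $C_2\ge C_1$ with $c_1C_2^2>2C_1^2$.

A *pattern* is a family of disjoint blocks of at least two classes each, with all its classes within $2C_2r$ of one another. Its *rank* is $m=\sum_B(|B|-1)\le d$, so it has at most $2m$ classes.

Its *volume* is the $m$-dimensional volume spanned by the differences $y_a-y_b$ along spanning trees of the blocks, in local coordinates at its first class. This does not depend on the trees. By (F2), moving the base point by $O(r)$ changes it by a bounded factor. The empty pattern has volume $1$. A pattern is

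- *fragile* if $m=d$ and its volume is at most $\delta$;
- *thin* if $1\le m<d$ and its volume is at most $k^{-(2m-1)-\gamma}$.

Join two classes if they belong to a common fragile pattern.

**Lemma 5.** *Eventually, every connected component has diameter $O(r)$.*

*Proof.* **Small volumes are unlikely.** Let $V\subset\mathbb R^d$ be an affine subspace and let $t\le1$. In a fixed ball, the set $\{x:\operatorname{dist}(y_r(x),V)\le t\}$ has volume at most
$$Ct^2\ \ (\dim V=0),\qquad Ct^{3/2}\ \ (\dim V\le d-2),\qquad Ct\ \ (\dim V=d-1).\tag{10}$$
The first bound holds because $n\ge2$.

For the third, let $\nu$ be a unit normal of $V$. If $|\nu_d|$ is small, $\langle y_r(x),\nu\rangle$ has derivative at least $1/2$ in a fixed direction. Otherwise it is strongly concave, up to sign. At distance $\rho$ from its maximizer in the ball, its radial derivative then has size at least $\rho/C$. Polar integration gives the bound, since $\rho^{n-1}\le C\rho$.

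For the second bound, $V$ has orthonormal normals $\nu,\nu'$ with $\nu_d=0$. The first confines $x$ to a slab of width $2t$. On each slice of that slab, $\langle y_r(x),\nu'\rangle$ has a first or second derivative bounded away from zero in a fixed direction. This contributes a factor $C\sqrt t$.

Now reveal the classes of a pattern one at a time. Adding a class to a nonempty block multiplies the volume by its distance from an affine subspace whose dimension is the current rank. By (10), this factor has bounded conditional moment of order $-s$ for every $s<1$. The same holds for $s<3/2$ if the new rank is below $d$, and for $s<2$ if it is $1$.

**Thin patterns.** By Markov's inequality, the expected number of thin patterns of rank $m$ in a cap of radius $O(r)$ is at most $Ck^{2m-s(2m-1+\gamma)}$. Take $s$ close to $2$ for $m=1$, and $s=4/3$ for $m\ge2$. The bound is then $O(k^{-\gamma/2})$.

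**Fragile extensions.** Condition on a bounded set of classes. Count the fragile patterns that meet this set, contain a new class, and induce on the set a pattern that is not thin.

Let $m<d$ be the rank of the induced pattern. There are at most $j$ new classes, where $j=2(d-m)$ if $m\ge1$ and $j=2d-1$ if $m=0$. They must shrink the volume by a factor of at least $k^{j+\gamma}$. The expected count is at most $Ck^{j-s(j+\gamma)}$, which is $O(k^{-\gamma/2})$ for $s$ close to $1$.

**Long paths.** Consider a shortest sequence $F_0=\{a\},F_1,F_2,\dots$ of successively intersecting fragile patterns from a class $a$ to another class. Each $F_i$ contains a new class and is disjoint from $F_0,\dots,F_{i-2}$. Hence the overlaps $F_i\cap F_{i-1}$ are pairwise disjoint. Call step $i$ thin if $F_i$ induces a thin pattern on its overlap.

The first $J(J+1)$ steps contain either $J$ thin steps or $J$ consecutive steps that are not thin. In the first case, there are $J$ disjoint thin patterns that avoid $a$ and lie within $O(r)$ of it. In the second, there are $J$ successive fragile extensions of a set of at most $2d$ nearby classes.

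The expected number of either kind of configuration is at most $C_JKk^{2d-\gamma J/2}$. This is summable in $K$ for a large constant $J$. So eventually all shortest sequences have bounded length. ∎

### Step 3: Constructing the head

Fix a $\tau$-warp with $\tau r=o(\delta)$. In each component, choose one cluster vector $p$. For every class $c$ in that component, set
$$w_c=\Phi(p)+M_p(v_c-p)=\Phi(v_c)-M_pE_p(v_c).\tag{11}$$
Let $z\in\mathbb S$, and call $c$ *near* if $|v_c-z|\le C_2r$. For near classes, Lemma 5 gives $M_z^{-1}M_p=I+O(r)$. So (8) yields, in local coordinates at $z$,
$$(M_zD_z)^{-1}(w_c-\Phi(z))=y_c+O(\tau r).\tag{12}$$

For any $d$ pairs of near classes, compare $\det(w_a-w_b)$ with $\det M_z\cdot\det(v_a-v_b)$. There are three cases.

- If the pairs contain a cycle, both determinants vanish.
- If they form a fragile pattern, all their classes are moved by one matrix $M_p$. The signs agree because $\det M_p$ has constant sign on $\mathbb S$.
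- Otherwise their pattern has volume above $\delta$. The signs agree by (12).

Two spanning families in $\mathbb R^d$ whose $d\times d$ determinants agree in sign, up to one global sign, have the same sign vectors under linear functionals (Björner et al., 1999, Ch. 3). Hence some vector $u_z$ orders the near classes exactly as $z$ does, including ties. By (12) and (F3), we can scale it so that $M_z^\top u_z=z+o(r)$.

For an arbitrary class, $M_p^\top u_z=p+O(|v_c-z|+r)$. So (8) and (11) give
$$\langle w_c-\Phi(z),u_z\rangle=\langle\Phi(v_c)-\Phi(z),M_z^{-\top}z\rangle+o(r)\,(|v_c-z|+r).$$
By (8), this is at least $-C_1^2r^2$ for classes within $C_1r$ of $z$. By (9), it is at most $-c_1C_2^2r^2/2$ for classes that are not near. Thus $u_z$ reproduces every comparison involving a class within $C_1r$ of $z$. By (F1), these classes include the top $k$.

### Step 4: Constructing a continuous encoder

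The hyperplanes $(v_a-v_b)^\perp$ divide $\mathbb S$ into relatively open convex cells of diameter $O(r)$. Choose a point $z_\sigma$ in each cell $\sigma$. In the resulting barycentric subdivision, every $z\in\sigma$ is a positive combination of $z_\sigma$ and points $z_{\sigma'}$ of a chain of faces of $\sigma$. Define $h(z)$ as the same combination of the vectors $u_{z_\sigma}$ and $u_{z_{\sigma'}}$, normalized to unit length.

On a full-dimensional cell, let $a$ be a top-$k$ class and $b$ a less probable class. Class $a$ lies within $C_1r$ of every point of the closed cell. So $u_{z_\sigma}$ ranks $a$ strictly above $b$, and each $u_{z_{\sigma'}}$ does so weakly. Hence $h$ ranks the top $k$ classes correctly almost everywhere.

The map $h$ is continuous, and $h(z)$ is within $O(r)$ of the direction of $M_z^{-\top}z$. Tietze's theorem extends $h\circ g^{-1}$ to a continuous encoder $f:\mathbb R^D\to\mathbb R^d$. The resulting classifier minimizes $\mathcal L_k$.

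### Step 5: Conclusion

**Part 1.** If $\alpha<\alpha_*$, then $r=o(\delta)$ for small $\gamma$. The 1-warp therefore gives minimizers with $h\to H_\psi$ uniformly.

Suppose $\psi$ is the identity near $\pi/2$. Suppose also that, along a subsequence, $h(z)$ is almost everywhere a positive multiple of an affine image of $z+o(1)$. Fix $u\ne0$. Normalizing and passing to a limit gives a nonzero affine function that agrees weakly in sign with $\langle H_\psi(z),u\rangle$. It vanishes on $H_\psi^{-1}(u^\perp)$.

That set contains a relatively open piece of $\mathbb S\cap u^\perp$ near the equator, so the affine function is a multiple of $\langle z,u\rangle$. Thus $H_\psi(z)\perp u$ implies $z\perp u$, for every $u$. Hence $H_\psi(z)=\pm z$, and $\psi$ is the identity.

**Part 2.** Use the second warp with $\tau=\varepsilon k^{-3\gamma}$, so that $\tau r=o(\delta)$. By (11),
$$w_c=v_c+\tau\langle v_c,e_1\rangle v_c+o(\tau).$$
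If $Lw_c=v_c+o(\tau)$ along a subsequence, then $L=\mathrm{id}+O(\tau)$. The map $v\mapsto\langle v,e_1\rangle v$ would then be a uniform limit of affine maps on $\mathbb S$, which is false. So the error is at least $\tau/C$. Since $\gamma$ was arbitrary, part 2 follows. ∎

## D Proof of Proposition 3

Polynomials of degree at most two on $\mathbb R^d$ form a space of dimension $d(d+3)/2+1$.

**Part 1.** If $K<d(d+3)/2$, some such polynomial $Q$ vanishes at every $v_c$ and is not a multiple of $|v|^2-1$. Subtract a multiple of $|v|^2-1$ so that the symmetric matrix $S$ of its quadratic part is traceless. Then $S\ne0$, because the $v_c$ affinely span $\mathbb R^d$.

For $0<t<1/|\lambda_{\min}(S)|$, put $B=(I+tS)^{1/2}$. Completing the square gives
$$|v|^2-1+tQ(v)=|B(v-v_0)|^2-\rho^2.$$
Here $\rho>0$, since the polynomial has more than one zero.

The rows $w_c=B(v_c-v_0)/\rho$ have unit norm. With $h(z)=\kappa\rho B^{-1}z$, the logits equal $\kappa\langle v_c,z\rangle$ up to a term independent of $c$. This classifier reproduces the posterior and so minimizes the cross-entropy. The condition number of $B$ diverges as $t\uparrow1/|\lambda_{\min}(S)|$.

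**Part 2.** By case C4 of Reizinger et al. (2025, Thm. 1) and its proof, every minimizer has $w_c=Mv_c+w_0$ with $M$ invertible, and $h$ is a constant multiple of $M^{-\top}$.

The restrictions of quadratic polynomials to $\mathbb S$ form a space of dimension $d(d+3)/2$. Each nonzero member vanishes only on a null set. So almost surely none vanishes at all of $K\ge d(d+3)/2$ random points. Hence $|Mv+w_0|=1$ on all of $\mathbb S$, which forces $w_0=0$ and $M^\top M=I$. ∎
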